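# THE LAW OF THE ITERATED LOGARITHM FOR THE WEIGHTED MULTIVARIATE EMPIRICAL PROCESS IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* For $n$ independent uniform vectors on $[0,1]^d$, with $d\to\infty$ and $d=o(n)$, the weighted empirical process obeys a strong law in which $d\log\log(n/d)$ replaces $\log\log n$. When $d/\log\log n\to\infty$, two further terms are identified. The dual statistic $\sup_t n(F_n(t)-\lambda t_1\cdots t_d)$, $\lambda>1$, undergoes a transition at $d=n^{1/3}$. It has a Gumbel limit if $d/\log n\to\infty$ and $d\le n^{1/3-\varepsilon}$. If $d=n^{\gamma+o(1)}$ with $\frac13<\gamma<1$, its fluctuations have size $n^{(3\gamma-1)/4+o(1)}$.

*Keywords:* excess mass, Gumbel law, growing dimension, laws of the iterated logarithm, weighted empirical processes.

## 1. Introduction and main results

Let $X_{ij}$, $i,j\in\mathbb N$, be independent and uniform on $[0,1]$. Given $d=d_n$, denote by $F_n$ the empirical distribution function of the vectors $X_i=(X_{i1},\dots,X_{id})$, $1\le i\le n$. For $t\in[0,1]^d$ and $\nu\in[0,\frac12]$ put $|t|=t_1\cdots t_d$ and
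$$U_{n,\nu}(t)=n^\nu(F_n(t)-|t|).$$
Let $h(b)=b\log b-b+1$. For $c>0$ let $\beta_c>1$ solve $h(\beta_c)=1/c$.

Einmahl (1987), unifying results of Csáki (1977), Wellner (1978) and Alexander (1987), proved a theorem for fixed $d$ which can be written as
$$\limsup_{n\to\infty}\ \sup_{n|t|\ge cd\log\log n}\frac{|U_{n,\nu}(t)|}{(d\log\log n)^\nu|t|^{1-\nu}}=\max\Big(c^\nu(\beta_c-1),\,(2+2/d)^{1/2}1_{\{1/2\}}(\nu)\Big)\quad\text{a.s.}\tag{1.1}$$
In this form the dimension has almost disappeared from the right side. We therefore ask what becomes of (1.1) when
$$d\to\infty,\qquad n/d\to\infty.\tag{1.2}$$
The proof of (1.1) does not answer this. Its inequalities contain constants depending on $d$. Its lower bound uses about $(\log n)^{d-1}$ disjoint rectangles of volume at least $1/n$, and for large $d$ there is no room for them.

The general inequalities of Giné and Koltchinskii (2006) give bounds on ratio suprema with unspecified constants. Litvak and Livshyts (2022) bound the volume of the largest empty box by a multiple of $(\log n+d\log\log(n/d))/n$. Gumbel laws for scans over rectangles are known in fixed dimension; see Sharpnack and Arias-Castro (2016) for Gaussian data. Ilienko and Jin (2026) find transitions at $d\asymp\log n$ for the number of Pareto points. We know of no published exact constant or limit law under (1.2) for the suprema considered here.

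Fix $c>0$ and write
$$\beta=\beta_c,\qquad \theta=\log\beta,\qquad \lambda=(\beta-1)/\theta,\qquad g=\beta-1-\theta,$$
$$L=\log(n/d),\qquad \ell=\log L,\qquad a_n=cd\ell/n,\qquad A=\ell+\log\ell+1+\log(cg).$$
We study
$$R_{n,\nu}=\sup_{a_n\le|t|\le1}\frac{|U_{n,\nu}(t)|}{(d\ell)^\nu|t|^{1-\nu}},\qquad M_n=\sup_{t\in[0,1]^d}n\big(F_n(t)-\lambda|t|\big).$$
The second statistic is an excess mass in the sense of Müller and Sawitzki (1991). It gives the lowest line of slope $\lambda$ lying above $F_n$, and needs no cut-off $a_n$. As $c$ runs through $(0,\infty)$, $\lambda$ runs through $(1,\infty)$.

**Theorem 1.** *Assume (1.2). For all $c>0$ and $\nu\in[0,\frac12]$, almost surely,*
$$R_{n,\nu}=c^\nu(\beta-1)+\frac{\log\ell+1+\log(cg)}{c^{1-\nu}\,\theta\,\ell}+o(1/\ell)+O(1/d),\tag{1.3}$$
$$\theta M_n=dA+o(d)+O(\ell).\tag{1.4}$$

The last error term in each formula is absorbed by the preceding one if $d/\log\log n\to\infty$.

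**Theorem 2.** *Let $c>0$.*

*(i) If $d/\log n\to\infty$ and $d\le n^{1/3-\varepsilon}$ for some $\varepsilon>0$, there are constants $b_n=dA+o(d)$ such that*
$$P(\theta M_n-b_n\le u)\to\exp(-e^{-u}),\qquad u\in\mathbb R.$$

*(ii) If $\log d/\log n\to\gamma\in(\frac13,1)$, then*
$$\frac{\log|M_n-\operatorname{med}M_n|}{\log n}\to\frac{3\gamma-1}{4}\quad\text{in probability}.$$

Theorem 1 has the following consequences.

**Corollary 1.1.** *Under (1.2), $R_{n,\nu}\to c^\nu(\beta_c-1)$ and $\sup_{|t|\ge a_n}F_n(t)/|t|\to\beta_c$ a.s.*

**Corollary 1.2.** *Assume (1.2) and let $\alpha_n\in(0,1)$. Then $\sup_{|t|\ge\alpha_n}|F_n(t)/|t|-1|\to0$ a.s. if and only if $n\alpha_n/(d\log\log(n/d))\to\infty$.*

**Remarks.** The upper limit in (1.1) has become a limit, and the possible jump at $\nu=\frac12$ has vanished.

The exponent $\frac13$ has a geometric source. We shall see that two nearly optimal rectangles either almost coincide or share a fraction $(d/n)^{1/2+o(1)}$ of their volume. In the second case their intersection has expected content $d^{3/2}n^{-1/2+o(1)}$, which is negligible for $\gamma<\frac13$ and large for $\gamma>\frac13$.

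Theorem 2 concerns $M_n$, not $R_{n,\nu}$. We do not obtain a limit law in case (ii), for $d=n^{1/3+o(1)}$, or for $d=O(\log n)$.

Several ideas are borrowed. Logarithmic coordinates are used for boxes by Litvak and Livshyts (2022), and $g$ is a constant of the type of Pickands (1969). The lower bound is a planting argument, cf. Achlioptas and Coja-Oghlan (2008). Lemma 2.2 is an approximate form of the lattice property in Topkis (1978). Bounding a variance through the instability of the maximizer follows Chatterjee (2014). Identifying an extremal process by an invariance, as in Liggett (1978), follows Biskup and Louidor (2016) and Subag and Zeitouni (2017).

## 2. Inequalities

We work first with a Poisson sample, and $n$ need not be an integer. Condition (1.2) is assumed, and all statements are for large $n$. Since the sequence $d_n$ is arbitrary, they hold uniformly once $d$ and $n/d$ are large. The positive constants $C,\kappa$ may depend on $c$ and on other fixed parameters, but not on $n$ or $d$. Put
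$$\mu=cd\ell,\qquad T=\ell^{1/3},\qquad w=T/\mu,\qquad u_0=d\ell-d\ell^{1/4}.$$
Note that $dw\to0$.

Let $m$ be $n$ times Lebesgue measure on $[0,1]^d$; we call $m(B)$ the *mass* of $B$. Let $\Pi$ be a Poisson process with intensity $m$, and let $\|\cdot\|$ be the $\ell^1$-norm. For $x\in\mathbb R_+^d$ define the *box* $B_x=\prod_j[0,e^{-x_j}]$, of mass $m(x)=ne^{-\|x\|}$. Set
$$Z(B)=\theta\,\Pi(B)-(\beta-1)m(B),\qquad Z(x)=Z(B_x),\qquad Z^*=\sup_xZ(x).\tag{2.1}$$
Thus $Z^*$ is the Poisson version of $\theta M_n$, and $Ee^{Z(B)}=1$. We have
$$m(B_x\cap B_y)=(m(x)m(y))^{1/2}e^{-\|x-y\|/2}.\tag{2.2}$$

A *$v$-cell* is a cube $vz+[0,v]^d$, $z\in\mathbb N_0^d$. The smallest and the largest of its boxes are its *inner* and *outer* box. The number of $v$-cells meeting $\{\|x\|\le R\}$ is at most
$$\binom{\lfloor R/v\rfloor+d}{d}\le\Big(e\big(1+R/(vd)\big)\Big)^d.\tag{2.3}$$
Finally, $h(1+y)/y$ increases and $h(1+y)/y^2$ decreases. Hence $s(\beta_s-1)$ increases in $s$, while $s^{1/2}(\beta_s-1)$ decreases strictly to $\sqrt2$.

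**Inequality 2.1.** *Let $0<\eta<1$. Outside an event of probability $e^{-\kappa d\ell}$, every $x$ with $s:=m(x)/(d\ell)\ge\eta$ satisfies*
$$-(1+\eta)(2s)^{1/2}\le\frac{\Pi(B_x)-m(x)}{d\ell}\le(1+\eta)\,s(\beta_s-1).\tag{2.4}$$

**Proof.** Such $x$ have $\|x\|\le L$, so they lie in $e^{(1+o(1))d\ell}$ cells of side $1/(d\ell)$. Take one of these cells, with inner box of mass $m_1\ge\eta d\ell/2$. By Chernoff's bound and the convexity of $h$, the inner box satisfies (2.4), with factor $1+\eta/2$, except with probability $2e^{-(1+\eta/2)d\ell}$.

Let $S$ be the outer box minus the inner box, so that $m(S)\le2m_1/\ell$. Put $J=\Pi(S)$ and fix a small $\delta>0$. Chernoff's bound with parameter $\pm(3/\delta)(d\ell/m_1)^{1/2}$ gives
$$|J-m(S)|\le\delta(m_1d\ell)^{1/2}$$
except with probability $e^{-3d\ell+O(d)}$. In that case $J\le C\delta m_1$, with $C$ independent of $\delta$.

Given $J$, the points in $S$ are i.i.d. Boxes form a Vapnik–Chervonenkis class of dimension $d$. The expected maximal deviation of the counts $\Pi(B_x\cap S)$ from their conditional means is therefore at most $C(dJ)^{1/2}$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, the maximal deviation exceeds this by $(Jd\ell)^{1/2}$ with probability at most $e^{-2d\ell}$.

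So $S$ contributes at most $C\delta^{1/2}(m_1d\ell)^{1/2}$ to the deviation in (2.4). Take $\delta$ small and sum over the cells. $\square$

The function $f(s)=s(\theta\beta_s-\beta+1)=1-s\beta h(\beta_s/\beta)$ is less than $1$ except at $s=c$. Also $f(0+)=0$ and $f(s)\sim-gs$ as $s\to\infty$. By (2.4),
$$Z(x)/(d\ell)\le f(s)+\eta\theta s(\beta_s-1)\qquad\text{for }s\ge\eta.$$
A box with $s<\eta$ lies in one with $s=\eta$, so for it $Z(x)/(d\ell)\le2\theta\eta\beta_\eta$. This bound tends to $0$ with $\eta$. Consequently, for every $\eta>0$,
$$P\big(Z(x)\ge u_0\text{ for some }x\text{ with }|m(x)/\mu-1|>\eta\big)\le e^{-\kappa d\ell}.\tag{2.5}$$

**Inequality 2.2.** *Outside an event of probability $\exp(-d\ell^{3/2}/8)$, every box of mass at most $de^{-\ell^2/4}$ contains at most $d\ell^{-1/2}$ points.*

**Proof.** It suffices to consider boxes of exactly this mass. They have $\|x\|\le2L$, and so lie in $e^{O(d\ell)}$ cells of side $1/d$. The outer boxes have mass at most $m'=de^{1-\ell^2/4}$. Each contains $j=d\ell^{-1/2}$ or more points with probability at most $(em'/j)^j$. $\square$

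Call $(\Pi,\Pi')$ a *coupled pair* if $\Pi\cap\Pi'$, $\Pi\setminus\Pi'$ and $\Pi'\setminus\Pi$ are independent homogeneous Poisson processes, and $\Pi,\Pi'$ have intensities $n(1+O(1/\mu))$. Identical and independent processes are both included. We define $Z,Z'$ by (2.1) with the original $m$. Using the true intensities instead would change these fields by $O(m(x)/\mu)$, which affects none of our estimates.

**Inequality 2.3.** *Let $(\Pi,\Pi')$ be a coupled pair, $0<r\le1$ and $u\in\mathbb R$. Let $D$ be covered by $J$ cells of side $1/\mu$. The probability that there are $x\in D$ and $y$, both of mass in $[\mu/2,2\mu]$, with*
$$r\le\|x-y\|\le\ell^2,\qquad Z(x)\ge u,\qquad Z'(y)\ge u,$$
*is at most $J\exp(-u-\kappa\mu r+Cd\log\ell)$.*

**Proof.** Such $x,y$ satisfy $m(B_x\triangle B_y)\ge\mu r/4$. Replace both boxes by the outer boxes of their $1/\mu$-cells. This changes the masses by $O(d)$ and lowers $Z,Z'$ by at most $O(d)$. By (2.3), each cell for $x$ leaves $e^{O(d\log\ell)}$ cells for $y$.

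For fixed $x,y$, let $a$ be the expected number of points counted by exactly one of $\Pi(B_x)$ and $\Pi'(B_y)$. Then $a\ge(1-o(1))m(B_x\triangle B_y)$ and
$$E\exp\big(\tfrac12Z(x)+\tfrac12Z'(y)\big)=\exp\big(-\tfrac12(\sqrt\beta-1)^2a+O(1)\big).$$
Apply Markov's inequality and sum. $\square$

Let $\pi$ be a unit Poisson process on the half-line. Put $\xi(s)=\theta\pi(s)-(\beta-1)s$ and $\varphi(v)=E\exp(\max_{s\le v}\xi(s))$. Then
$$\varphi(v)\sim gv\qquad(v\to\infty).\tag{2.6}$$
To see this, let $dQ=e^{\xi(v)}dP$. Time reversal gives $\varphi(v)=E_Q\exp(\sup_{s\le v}-\xi(s))$. The process $-\xi$ reaches any level $z>0$ without overshoot. Hence the $Q$-probability of reaching $z$ by time $v$ is $e^{-z}$ times the $P$-probability. Integrating over $z$ gives $\varphi(v)=1+E\sup_{s\le v}(-\xi(s))$. Since $E\xi(1)=-g$, (2.6) follows.

**Inequality 2.4.** *Let $0<\eta<1$. For a $w$-cell $D$ whose inner box has mass at most $(1+\eta)\mu$,*
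$$E\exp\big(\sup\nolimits_DZ\big)\le\big((1+\eta)gT\big)^de^{o(d)}.$$

**Proof.** Let $B_{x^0}$ be the inner box, of mass $m_1$. For $y\ge0$, the box $B_{x^0-y}$ is the disjoint union of $B_{x^0}$, the slabs
$$S_i(y_i)=B_{x^0-y_ie_i}\setminus B_{x^0},\qquad1\le i\le d,$$
and a remainder. If $\|y\|\le dw$, the remainder has mass at most
$$m_1\big(e^{dw}-1-dw\big)=O(dT^2/\ell)=o(d).\tag{2.7}$$

Thus $\sup_DZ$ is at most the sum of the following independent terms: $Z(x^0)$, the maxima $\max_{y_i\le w}Z(S_i(y_i))$, and $\theta$ times the number of points in the remainder of the outer box. Their exponentials have means $1$, $\varphi(m_1(e^w-1))$ and $e^{o(d)}$. Now use (2.6). $\square$

The next inequality is the main tool for Theorem 1. In the lower bound, disjoint events take the place of disjoint rectangles.

**Inequality 2.5.** *For fixed $\varepsilon,K>0$, each of the events*
$$Z^*\ge dA+\varepsilon d+K\ell,\qquad\sup_{m(x)=\mu}Z(x)\le dA-\varepsilon d-(K+2)\ell$$
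*has probability at most $2\exp(-\varepsilon d/4-K\ell)$.*

**Proof.** At most $(ecL\ell/T)^de^{o(d)}=e^{dA+o(d)}(gT)^{-d}$ cells of side $w$ meet $\{\|x\|\le L\}$. The first assertion therefore follows from (2.5) and Inequality 2.4, with $\eta$ small.

For the second, put
$$u=dA-\varepsilon d/2-(K+2)\ell,\qquad L_0=\log(n/\mu)\sim L,\qquad w'=\ell^{1/6}/\mu.$$
For $z\in\mathbb N_0^{d-1}$ with $(w+w')\|z\|\le L_0-1$ define the patch
$$Q_z=\{x:\ \|x\|=L_0,\ \ 0\le x_i-(w+w')z_i\le w\ \text{ for }i<d\}.$$

*Choice of patches.* By a volume comparison there are at least
$$\frac{((L_0-1)/(w+w'))^{d-1}}{(d-1)!}\ge(ecL\ell/T)^{d-1}e^{-o(d)}$$
patches. The distance between $Q_z$ and $Q_{z'}$ is at least $w'\|z-z'\|$.

Define $r$ by $\mu r=C_1(d\log\ell+\ell)$, with $C_1$ a large constant. Then $r\to0$ and $r/w'=o(d+\ell)$. For every $a>0$, the number of $z\in\mathbb Z^{d-1}$ with $\|z\|\le r/w'$ is at most $e^{ar/w'}\coth(a/2)^d$. This number is therefore $e^{o(d+\ell)}$. Greedy selection gives patches $Q_1,\dots,Q_J$ at mutual distances exceeding $r$, with
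$$J\ge(ecL\ell/T)^{d-1}e^{-o(d+\ell)}.\tag{2.8}$$

*One patch.* Let $H_j=\{\sup_{Q_j}Z\ge u\}$. We claim that
$$P(H_j)\ge p:=e^{-u}(gT)^{d-1}e^{-o(d+\ell)}.\tag{2.9}$$
The points of the patch can be written as $x^0-y$, where $\|x^0\|=L_0+(d-1)w$, $y_i\in[0,w]$ for $i<d$, and $y_d=(d-1)w-\sum_{i<d}y_i$.

For $i<d$ choose $y_i$ to maximize $Z(S_i(y_i))$, and let $\Gamma\ge0$ be the sum of these maxima. By (2.7),
$$Z(x^0-y)\ge\Gamma+Z(x^0-y_de_d)-o(d).$$
Given the first $d-1$ slabs, $Z(x^0-y_de_d)$ is distributed as $\xi(m')$, where $m'=\mu-O(dT)$.

We have $P(\pi(m')=k)=e^{-\theta k+(\beta-1)m'}P(\pi(\beta m')=k)$. By Stirling's formula, if $v-m'/c=o(m')$,
$$P(\xi(m')\ge v)\ge\exp\big(-v-C(v-m'/c)^2/m'-C\log m'\big).$$
Take $v=u-\Gamma+o(d)$. On $\{\Gamma\le C_2dT\}$ we have $v-m'/c=O(dT+\ell)$, so the last two terms in the exponent are $o(d+\ell)$. Hence
$$P(H_j)\ge e^{-u-o(d+\ell)}E(e^\Gamma;\ \Gamma\le C_2dT).$$

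Now $Ee^\Gamma=(gT)^{d-1}e^{o(d)}$ by (2.6). The slabs have total mass at most $2dT$, so $Ee^{2\Gamma}\le e^{CdT}$. Thus $E(e^\Gamma;\Gamma>C_2dT)\le1$ for large $C_2$, and (2.9) follows. Together with (2.8) it gives
$$Jp\ge\exp(\varepsilon d/4+K\ell).$$

*Disjointness.* Let $O_j$ be the smallest box containing all $B_x$, $x\in Q_j$. Let $Z^{(j)}\le Z$ be the field obtained by deleting the points in $O_j$. The event
$$G_j=\Big\{\sup_{m(y)=\mu}Z^{(j)}(y)<u-\theta d\ell^{-1/2}\Big\}$$
is independent of $H_j$. Its probability is at least $q$, the probability of the same event for $Z$.

Suppose $G_j\cap H_j$ occurs, with $Z(x)\ge u$, $x\in Q_j$. Discard the exceptional event of Inequality 2.2 and that of Inequality 2.3 with $D=Q_j$. Let $y$ lie in another selected patch. If $\|x-y\|\le\ell^2$, then $Z(y)<u$. Otherwise $m(B_y\cap O_j)\le de^{-\ell^2/4}$ by (2.2), and
$$Z(y)\le Z^{(j)}(y)+\theta d\ell^{-1/2}<u.$$
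So no $H_i$ with $i\ne j$ occurs.

A patch is covered by $e^{O(d\log\ell)}$ cells of side $1/\mu$. For large $C_1$ the discarded events therefore have probability at most $p\exp(-\varepsilon d/4-K\ell)$. The events "$H_j$ occurs and no other $H_i$ does" are disjoint, whence
$$1\ge Jp\,\big(q-\exp(-\varepsilon d/4-K\ell)\big).$$
This bounds $q$ as required. $\square$

For the rest of this section assume also that $d/\log n\to\infty$, and put $r=\ell^{-1/2}$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

**Lemma 2.1.** *There are $\varepsilon_n\to0$, with $\varepsilon_nd\to\infty$, such that a coupled pair has the following properties outside an event of negligible probability. All error terms are deterministic.*

*(a) $|Z^*-dA|\le\varepsilon_nd/2$. If $Z(x)\ge u_0$, then $m(x)\sim\mu$ and $\Pi(B_x)\sim\beta\mu$.*

*(b) If $Z(x),Z'(y)\ge u_0$, then $\|x-y\|<r$ or $\|x-y\|>\ell^2$.*

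*(c) If $Z(x),Z'(y)\ge dA-\varepsilon_nd$ and $\|x-y\|>\ell^2$, then $\|x-y\|\sim L$.*

*(d) If $Z(x)\ge dA-\varepsilon_nd$, all but $o(d)$ coordinates of $x$ exceed $w$.*

**Proof.** Fix a tolerance $\delta>0$. We find $\varepsilon\in(0,\delta)$ for which the assertions hold with this tolerance, except with probability $e^{-\kappa d}$. It then suffices to let $\delta\to0$ slowly.

Part (a) follows from Inequality 2.5 and (2.5). For (b) apply Inequality 2.3 to $D=\{\|x\|\le L\}$. Here $J\le\exp(d\ell+O(d\log\ell))$ and $\mu r=cd\ell^{1/2}$, so the bound is $\exp(-\kappa d\ell^{1/2})$.

For (c) consider $w$-cells containing $x$ and $y$. Their outer boxes intersect in a box of mass at most $de^{-\ell^2/4}$. By Inequality 2.2 we may delete from $\Pi'$ the points in the first outer box, at a cost of $o(d)$ in $Z'(y)$. The two suprema then become independent. By Inequality 2.4, each such pair of cells has probability at most
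$$\big((1+\eta)^d(gT)^de^{-dA+\varepsilon d+o(d)}\big)^2.\tag{2.10}$$

The cells with $|\,\|x-y\|-L|>\delta L$ lie in
$$\{(x,y):\ \|x\|,\|y\|\le L+1,\ \ |\,\|x-y\|-L|\ge\delta L/2\}.$$
Give $(x,y)$ independent exponential coordinates of mean $L/d$. On this set their density is at least $(eL/d)^{-2d}e^{-o(d)}$. The variables $|x_i-y_i|$ are again exponential with mean $L/d$, so the set has probability at most $e^{-\kappa(\delta)d}$. The number of such pairs of cells is thus at most
$$(ecL\ell/T)^{2d}e^{-\kappa(\delta)d+o(d)}.$$
Multiplying by (2.10), with $\varepsilon$ and $\eta$ small, proves (c).

Part (d) is proved in the same way with single cells. The exponential probability of having $\delta d$ coordinates at most $2w$ is bounded by $2^d(2wd/L)^{\delta d}\le e^{-d}$. $\square$

Call a pair *regular* if (a)–(d) hold for it, in both orders, and for each member paired with itself. By (b), the relation $\|x-y\|<r$ is then an equivalence relation on the compact set $\{Z\ge u_0\}$. Its classes are the *clusters*, and the *value* of a cluster is the maximum of $Z$ on it. Below, $\vee$ and $\wedge$ act coordinatewise.

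**Lemma 2.2.** *In a regular configuration, let $\mathcal C$ be a cluster of value $v\ge d\ell$, and let $\mathcal C^\circ=\{x\in\mathcal C:Z(x)\ge v-\theta\}$. Then $\bigvee\mathcal C^\circ$ and $\bigwedge\mathcal C^\circ$ belong to $\mathcal C$.*

**Proof.** Let $x\in\mathcal C$ and $y\in\mathcal C^\circ$. Put $p=\|x\vee y-x\|$ and $q=\|x\wedge y-x\|$, so that $p+q<r$. Since $B_{x\vee y}=B_x\cap B_y$ and $B_{x\wedge y}\supset B_x\cup B_y$,
$$Z(x\vee y)+Z(x\wedge y)\ge Z(x)+Z(y)-(\beta-1)m(x\vee y)(e^p-1)(e^q-1).$$
The point $x\wedge y$ is within $r$ of $x$, so $Z(x\wedge y)\le v$. Hence
$$Z(x\vee y)\ge Z(x)-\theta-C\mu r\,\|x\vee y-x\|.\tag{2.11}$$

Choose $y^1,\dots,y^d\in\mathcal C^\circ$ with join $\bigvee\mathcal C^\circ$, and put $x^j=y^1\vee\dots\vee y^j$. Suppose $x^1,\dots,x^{j-1}\in\mathcal C$. The sequence is monotone, so the lengths of its steps up to $x^j$ add up to $\|x^j-x^1\|<2r$. Summing (2.11) gives
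$$Z(x^j)\ge v-d\theta-2C\mu r^2=v-O(d)\ge u_0.$$
Therefore $x^j\in\mathcal C$. The same induction applies to meets. $\square$

We call the boxes of $\bigvee\mathcal C^\circ$ and $\bigwedge\mathcal C^\circ$ the *core* and the *hull* of $\mathcal C$. By (a), both have mass $\sim\mu$ and contain $\sim\beta\mu$ points. Adding or deleting a point in the core changes the value by exactly $\theta$. Doing so outside the hull leaves the value unchanged.

We use two evolutions $(\Pi_s)$, with fields $Z_s$ given by (2.1). In both, new points arrive at rate $m$.

- In the *stationary* evolution each point dies at rate $1$, and we follow it for $s\le n$.
- In the *pure birth* evolution no point dies, and we follow it for $s\le K/\mu$.

Each $(\Pi_0,\Pi_s)$ is a coupled pair. Let $\tau$ be the first time at which this pair is not regular. The probability that $\tau$ falls in the time interval considered is negligible. Indeed, except with probability $O(n^{3-k})$, every configuration visited is seen on a time grid of mesh $n^{-k}$, and Lemma 2.1 applies at each grid point.

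For a cluster $\mathcal C$ of $\Pi_0$ with maximizer $x_{\mathcal C}$, put
$$V_s^{\mathcal C}=\max\{Z_s(y):\|y-x_{\mathcal C}\|\le1\}.$$
While $s<\tau$ and $V_s^{\mathcal C}\ge d\ell$, (b) shows that $V_s^{\mathcal C}$ is the value of the only cluster of $\Pi_s$ meeting this ball. By Lemma 2.2, it then jumps by
$$+\theta\ \text{ at rate }(1+o(1))\mu,\qquad-\theta\ \text{ at rate }(1+o(1))\beta\mu.\tag{2.12}$$
The second kind of jump is absent in the pure birth evolution. All other jumps have size at most $\theta$ and total rate $o(\mu)$.

Write $D_yF$ for the change in a functional $F$ when a point is added at $y$. The chaos expansion of a square integrable $F$ gives, for the stationary evolution,
$$\operatorname{Cov}(F(\Pi_0),F(\Pi_{s_0}))=\int_{s_0}^\infty e^{-s}\,E\!\int D_yF(\Pi_0)D_yF(\Pi_s)\,m(dy)\,ds,\tag{2.13}$$
$$\operatorname{Var}F\ge\int(ED_yF)^2\,m(dy).\tag{2.14}$$
See Last and Penrose (2017, Chapters 18 and 20); the evolution multiplies the $k$-th chaos by $e^{-ks}$.

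**Inequality 2.6.** *Let $d/\log n\to\infty$. For the stationary evolution, any $1$-Lipschitz $f$ and any $s_0\ge0$,*
$$\operatorname{Cov}(f(Z_0^*),f(Z_{s_0}^*))\le Ce^{-\kappa\mu s_0}+\mu(d/n)^{1/2+o(1)}+o(1),$$
*where $C$ and $\kappa$ depend only on $c$.*

**Proof.** Let
$$H=\{y:D_yZ^*>0\}=\bigcup\{B_x:Z(x)>Z^*-\theta\},$$
and let $H_s$ be this set for $\Pi_s$. The inner integral in (2.13) is at most $\theta^2m(H_0\cap H_s)\le\theta^2n$. Irregular pairs and times $s>n$ thus make a negligible contribution.

We first show that
$$E\,m(H)^2=O(\mu^2).\tag{2.15}$$
By the Mecke formula, the left side is the expected number of ordered pairs of distinct points $y,y'\in\Pi$ that both lie in $H(\Pi-y-y')$. Fix an optimal box for $\Pi$ and one for each $\Pi-y$. Deleting such a pair lowers $Z^*$, so one of the two points, say $y$, is in the optimal box of $\Pi$. Deleting $y'$ lowers $Z^*(\Pi-y)$, so $y'$ is in the optimal box of $\Pi-y$. All these boxes have $Z\ge Z^*-\theta$, and by (a) contain $O(\mu)$ points. This proves (2.15).

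Call a cluster *leading* if its value exceeds $Z^*-\theta$. Let $Y_s$ be the number of leading clusters of $\Pi_s$. The set $H_s$ contains their optimal boxes and is covered by their hulls.

Consider two leading clusters, each taken from $\Pi_0$ or $\Pi_s$. By (b), (c) and (2.2), either their maximizers are within $r$, or their hulls intersect in mass at most $\rho\mu$, where $\rho=(d/n)^{1/2+o(1)}$. Bonferroni's inequality gives
$$m(H_s)\ge\tfrac13\mu\min(Y_s,1/\rho).\tag{2.16}$$

Let $W_s$ count the pairs of leading clusters, one of $\Pi_0$ and one of $\Pi_s$, with maximizers within $r$. Set $W_s=0$ if $\max(Y_0,Y_s)>1/\rho$ or if the pair $(\Pi_0,\Pi_s)$ is irregular. For regular pairs,
$$m(H_0\cap H_s)\le9\rho\,m(H_0)m(H_s)/\mu+2\mu W_s.\tag{2.17}$$
When $Y_0,Y_s\le1/\rho$, this follows from (2.16) by summing over pairs of hulls. When $Y_0>1/\rho$, it follows from $m(H_0\cap H_s)\le m(H_s)$ and $1\le3\rho\,m(H_0)/\mu$. The case $Y_s>1/\rho$ is symmetric.

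For a leading cluster $\mathcal C$ of $\Pi_0$ put $\Phi_s=\exp(\frac12(V_s^{\mathcal C}-V_0^{\mathcal C}))$. Before $\tau$, and while $V_s^{\mathcal C}\ge d\ell$, (2.12) shows that its drift is
$$\big((\sqrt\beta-1)+\beta(1/\sqrt\beta-1)+o(1)\big)\mu\Phi_s=-\big((\sqrt\beta-1)^2+o(1)\big)\mu\Phi_s.$$
When $V_s^{\mathcal C}<d\ell$, we have $\Phi_s\le e^{-d}$, and the drift is at most $Cne^{-d}$. In either case the drift is at most $-\kappa\mu\Phi_s+Cne^{-d}$. Therefore
$$P(V_s^{\mathcal C}\ge V_0^{\mathcal C},\ \tau>s\mid\Pi_0)\le e^{-\kappa\mu s}+Cne^{-d}.\tag{2.18}$$

Since $(\Pi_0,\Pi_s)$ is exchangeable, $EW_s$ is at most twice the expected number of the counted pairs in which the later value is at least the earlier one. By (2.15), (2.16) and (2.18), $EW_s\le Ce^{-\kappa\mu s}$ up to a negligible term. The first term of (2.17) has mean $O(\rho\mu)$ by (2.15). Substitution in (2.13) completes the proof. $\square$

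## 3. Proofs of the main results

**Proof of Theorem 1.** Let $\pi$ be a unit Poisson process independent of the array. The first $\pi(s)$ vectors form a Poisson process $\Pi^{(s)}$ of intensity $s$. Put $n_j=\exp(\sqrt j)$. For $n_j\le n<n_{j+1}$ let $n^-=n_{j-1}$ and $n^+=n_{j+2}$. Then $n^\pm=n(1+O(1/\log n))$, and almost surely $\pi(n^-)\le n\le\pi(n^+)$ for large $n$.

Apply Inequalities 2.1 and 2.5, with $K=4$, to all pairs $(n^\pm,d_n)$. Each distinct pair $(n_j,d)$ has exceptional probability $O(e^{-\varepsilon d/4-4\ell})$. Either $d>n_j^{1/2}$ or $e^\ell\ge\sqrt j/2$, so these probabilities are summable over $j$ and $d$. Almost surely, only finitely many exceptions occur.

We need (2.4) also for $\Pi^{(s)}(B_x)-s|B_x|$, simultaneously for all $s\le n^+$, where $|B_x|$ is the volume. This costs a factor $2$ in probability and the replacement of $1+\eta$ by $1+2\eta$, by the first-passage argument of James (1975). Indeed, select a violating box at the first time of violation. Its later increment is centred, with variance at most $m(x)$, while the available margin is at least $\eta(2m(x)d\ell)^{1/2}$. By Chebyshev's inequality, (2.4) fails at time $n^+$ with conditional probability at least $\frac12$.

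Take for $s$ the $n$-th arrival time of $\pi$. Since $\log\log n=o(d\ell)$,
$$|s-n|\,|t|=O\big((n|t|\log\log n)^{1/2}\big)=o\big((n|t|d\ell)^{1/2}\big)\quad\text{a.s.}$$
Hence, for every $\eta$, (2.4) eventually holds with $nF_n(t)$ and $n|t|$ in place of $\Pi(B_x)$ and $m(x)$.

As in (2.5), boxes with $n|t|>2\mu$ contribute less than $u_0$ to $\theta M_n$. For the other boxes, replacing $n$ by $n^\pm$ in the drift costs $O(\mu/\log n)=o(d)$. The same replacement changes $dA$ by $o(d)$. Inequality 2.5 at $n^+$ and $n^-$ now yields (1.4).

The lower bound comes from a box with $n^-|t|=cd\log\log(n^-/d)$. This box satisfies
$$|t|\ge a_n,\qquad n|t|=\mu+o(d).\tag{3.1}$$

To prove (1.3), write $s=n|t|/(d\ell)\ge c$. The ratio in the definition of $R_{n,\nu}$ equals
$$s^{\nu-1}\,n\,\big|F_n(t)-|t|\big|/(d\ell).$$
By (2.4), negative deviations contribute at most $(1+\eta)\sqrt2\,c^{\nu-1/2}$. Fix $\delta>0$. Positive deviations with $s\ge(1+\delta)c$ contribute at most $(1+\eta)s^\nu(\beta_s-1)$, evaluated at $s=(1+\delta)c$. For small $\eta$, both bounds are strictly less than $c^\nu(\beta-1)$.

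For $c\le s\le(1+\delta)c$, positive deviations contribute at most
$$s^{\nu-1}\big((\lambda-1)s+M_n/(d\ell)\big).\tag{3.2}$$
By (1.4), $M_n/(d\ell)\to1/\theta=c(\beta-\lambda)$. The logarithmic mean $\lambda$ of $1$ and $\beta$ is less than their arithmetic mean, so $\lambda-1<\beta-\lambda$. For small $\delta$, (3.2) is therefore decreasing on this interval.

At $s=c$, (3.2) equals the right side of (1.3). The box in (3.1) attains the same value within the stated errors. $\square$

**Proof of Theorem 2.** We first pass to the Poisson sample. With $n$ and $d$ fixed, let $Z_{(k)}^*$ be the supremum in (2.1) for the first $k$ vectors, and put $k^\pm=n\pm\lceil n^{1/2}\log n\rceil$. By exchangeability, $E(Z_{(k)}^*-Z_{(k-1)}^*)$ is at most $\theta/k$ times the expected number of points in an optimal box.

An optimal box contains at least $\lambda n|t|$ points. Choose $1<\lambda'<\lambda$. Except with negligible probability, $\Pi^{(\lambda'n)}$ contains the first $k^+$ vectors. Inequality 2.1, applied to this process, then shows that the optimal box contains $O(\mu)$ points. So
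$$E(Z_{(k^+)}^*-Z_{(k^-)}^*)=O(\mu n^{-1/2}\log n).$$
Since $k^-\le\pi(n)\le k^+$ with probability tending to one,
$$\theta M_n-Z^*=O_P(\mu n^{-1/2}\log n).\tag{3.3}$$
In case (i) this tends to zero. In case (ii) it has smaller polynomial order than $n^{(3\gamma-1)/4}$, because $\gamma<1$. It therefore suffices to treat $Z^*$.

*Part (ii).* Inequality 2.6 with $s_0=0$ gives $\operatorname{Var}Z^*\le n^{(3\gamma-1)/2+o(1)}$.

Conversely, let $b\in\mathbb R$ and $R\ge\theta$, and put $p=P(|Z^*-b|\le R)$. Let $F$ be $Z^*-b$ truncated to $[-2R,2R]$, and let $B^*$ be an optimal box. Then
$$D_yF\ge\theta\,1\{|Z^*-b|\le R,\ y\in B^*\}.$$
By Lemma 2.1 and (2.2), the optimal boxes of two independent copies intersect in mass at least $\mu(d/n)^{1/2+o(1)}$, except with negligible probability. Hence (2.14) gives
$$4R^2\ge\operatorname{Var}F\ge\theta^2(p^2-o(1))\,n^{(3\gamma-1)/2+o(1)}.$$
For $R=n^{(3\gamma-1)/4-\varepsilon}$ it follows that $p\to0$, uniformly in $b$. The two bounds and (3.3) prove (ii).

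*Part (i).* Here $\mu(d/n)^{1/2+o(1)}\to0$. By Inequality 2.6, $Z^*-b_n'$ is tight, where $b_n'=EZ^*$. By Lemma 2.1(a), $|b_n'-dA|\le\varepsilon_nd/2+O(1)$.

Fix $K\ge0$ and run the pure birth evolution up to time $s=K/\mu$. Let $\Xi_n^K$ be the point process of the cluster values of $\Pi_s$, shifted by $-b_n'-(\beta-1)K$.

*Step 1: scaling.* The field
$$\tilde Z(x)=Z_s(x)-(\beta-1)s\,m(x)$$
is the field (2.1) for intensity $n(1+s)$. On the clusters it equals $Z_s-(\beta-1)K+o(1)$. Its restriction to $\{x_1\ge\log(1+s)\}$ is a translate of a copy of $Z$.

Fix $j$ and $M$, and break ties at random. By (d) and the symmetry of the coordinates, the probability that the $j$-th best cluster has shifted value above $-M$ and a maximizer with $x_1\le w$ tends to zero. The same holds for the best cluster without the condition on its value, by (a). Since $\log(1+s)<w$, restriction does not affect these clusters.

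Thus $\max\Xi_n^K$ is tight, and above any fixed level the highest $j$ points of $\Xi_n^K$ and of $\Xi_n^0$ have the same limit laws.

*Step 2: tightness.* Suppose $\Xi_n^0$ has at least $J$ points above $-M$. The optimal boxes of $J$ such clusters have masses $\sim\mu$ and pairwise intersections of mass $o(\mu)$. By time $1/\mu$ they receive asymptotically independent Poisson numbers of points with mean $1$.

The largest of these numbers tends to infinity in probability with $J$, whereas $\max\Xi_n^1$ is tight. So $\Xi_n^0(-M,\infty)$ is tight for every $M$.

Pass to a subsequence along which $\Xi_n^0$ converges in law to $\Xi=\{v_i\}$. This process is nonempty and has finitely many points above any level. By Step 1, $\Xi_n^K$ has the same limit law.

*Step 3: invariance.* Condition on $\Pi_0$, and follow the finitely many clusters above $-M$. Their hulls have pairwise intersections of mass $o(\mu)$ at all times before $\tau$. By (2.12), their values therefore perform, on the time scale $1/\mu$, asymptotically independent Poisson processes with jumps $\theta$.

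Clusters from far below do not interfere. Given $\Pi_s$, each point is new with probability at most $s$, independently of the others. A cluster of $\Pi_s$ above a fixed level has $O(\mu)$ points in its optimal box, of which $O_P(1)$ are new. As $M\to\infty$, the probability that some such cluster does not descend from a cluster of $\Pi_0$ above $-M$ thus tends to zero, uniformly for large $n$.

It follows that $(\Xi_n^0,\Xi_n^K)$ converges in law to $(\Xi,\Xi^K)$, where
$$\Xi^K=\{v_i+\xi_i(K)\}\overset{d}{=}\Xi.\tag{3.4}$$
The $\xi_i$ are copies of $\xi$, independent of each other and of $\Xi$. The same argument gives joint convergence for two conditionally independent continuations of $\Pi_0$.

*Step 4: no random shift.* Two such continuations have the joint law of the stationary evolution at intensity $n(1+s)$, observed at time lag $\log(1+s)\sim K/\mu$. Apply Inequality 2.6 to $\tilde Z$ and let $n\to\infty$. For bounded $1$-Lipschitz $f$ we obtain
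$$\operatorname{Var}E\big(f(\max\Xi^K)\mid\Xi\big)\le Ce^{-\kappa K}.\tag{3.5}$$

Let $G$ be the distribution function of $\max\Xi$, and let $u$ be a continuity point of $G$. Put $p_i=P(v_i+\xi_i(K)>u\mid\Xi)$. By (3.4) and (3.5), $\prod_i(1-p_i)\to G(u)$ in probability as $K\to\infty$. Also $\max_ip_i\to0$, since $\xi$ has negative drift. Hence
$$\sum_ip_i\to\Lambda(u):=-\log G(u)\quad\text{in probability}.$$

Given $\Xi$, the count $\Xi^K(u,\infty)$ is a sum of independent indicators with means $p_i$. Its unconditional law is that of the finite variable $\Xi(u,\infty)$. So $\Lambda(u)<\infty$, and $\Xi(u,\infty)$ is Poisson with mean $\Lambda(u)$.

By (3.4), the mean measure of $\Xi$ is invariant under convolution with the law of $\xi(K)$. We use the theorem of Deny (1960): if the support of a probability measure $\sigma$ generates a dense subgroup of $\mathbb R$, then every positive Radon measure invariant under convolution with $\sigma$ is a mixture of the measures $e^{-av}dv$ for which $\int e^{az}\sigma(dz)=1$.

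Choose $K$ with $(\beta-1)K/\theta$ irrational. The equation $Ee^{a\xi(K)}=1$ has only the roots $0$ and $1$. The root $0$ is excluded because $\Lambda$ is finite. Therefore $G(u)=\exp(-C_0e^{-u})$, with $C_0>0$ since $\Xi$ is nonempty.

Every subsequential limit of $Z^*-b_n'$ is thus a translate of the Gumbel law. Taking $b_n=\operatorname{med}Z^*+\log\log2$ fixes the translation and proves (i). $\square$

**Proofs of the corollaries.** The first limit in Corollary 1.1 follows from (1.3). The second follows from the case $\nu=0$, since the box in (3.1) has $F_n(t)/|t|\to\beta_c$.

For Corollary 1.2, if $n\alpha_n/(d\ell)\to\infty$, the supremum is eventually at most $R_{n,0}$ for every fixed $c$, and $\beta_c\to1$ as $c\to\infty$. Otherwise $\alpha_n\le a_n$ along a subsequence for some $c$. Along that subsequence the supremum is at least $R_{n,0}$, which tends to $\beta_c-1>0$. $\square$
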